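\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\def \q {\mathbf{q}}
\def \p {\mathbf{p}}
\def \g {\mathbf{g}}
\def \z {\mathbf{z}}
\def \uu {\mathbf{u}}
\def \rr {\mathbf{r}}
\def \bb {\mathbf{b}}
\def \cc {\mathbf{c}}
\def \one {\mathbf{1}}
\def \el {\bm{\ell}}
\def \LL {\mathcal{L}}
\def \MM {\mathcal{M}}
\def \Q {\mathcal{Q}}
\def \eps {\varepsilon}
\def \Reg {\mathrm{Reg}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Minimax Rates for Concept-Level Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchically robust representation learning trains a model against an adversarial distribution over $K$ concepts. The distribution carries a quadratic penalty of strength $\lambda$ and is learned from ordinary mini-batches. Qian, Hu and Li proved that it converges at the rate $\mathcal{O}(\mu^2\log(T)/(\lambda T))$, where $\mu$ bounds the re-weighted gradient. In this work, we determine the best possible rate for bounded losses. We give an explicit formula that equals the minimax regret up to universal constants for all concept sizes, mini-batch sizes, penalties, reference distributions and horizons. The rate is attained by an efficient update with a weighted Bose--Einstein entropy, even when the comparator is chosen after training. On imbalanced data, it can be polynomially smaller than the guarantees of both gradient ascent and multiplicative weights. We also determine the optimal coefficient of $\log T$ within a factor of $1-1/K$, and exactly for mini-batches of size one. Under the original gradient assumption, our coefficient is always smaller than the original one.
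\end{abstract}

\section{Introduction}
\label{sec:intro}
Features learned on a large data set are often reused on tasks with a different mixture of concepts. To prepare for this shift, Qian, Hu and Li~\cite{QHL} train the model $\theta$ against a distribution $\q$ over concepts. Their objective $\LL(\q,\theta)$ is the $\q$-weighted loss minus a penalty $\frac{\lambda}{2}\|\q-\q_0\|_2^2$. Both players use one mini-batch drawn from the pooled data, so a rare concept is observed only occasionally.

The convergence theorem of that work~\cite[Theorem~3]{QHL} concerns projected gradient ascent on $\q$, with a reduced learning rate in the first $s$ iterations. If all stochastic gradients have norm at most $\mu$, and $\frac{\mu}{\lambda}\sqrt{\log(s)/(2s)}>1$, it gives
\begin{equation}\label{eq:old}
\max_{\q\in\Delta}\sum_{t=1}^T E[\LL(\q,\theta_t)-\LL(\q_t,\theta_t)]\le \frac{\mu^2}{2\lambda}(\log T+1)-\Big(\mu\sqrt{\tfrac{\log s}{2\lambda}}-\sqrt{s\lambda}\Big)^2 .
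\end{equation}
The proof does not use how the models $\theta_t$ are produced.

For general strongly concave problems, the order $\mu^2\log(T)/\lambda$ is optimal~\cite{ABRT}. However, a single norm bound describes concept-level learning poorly. First, $\mu$ is determined by the most unlucky mini-batch, so it does not decrease with the batch size. Second, the logarithmic rate comes from the curvature of the penalty. With many concepts, the simplex does not have enough mass for the curvature to act on all of them. Which concepts benefit depends on their sizes, on $\lambda$ and $\q_0$, and on the horizon.

In this work, we account for these effects up to universal constants. An explicit threshold splits the concepts into two sets. Each concept in the first set contributes a logarithmic term, and the second set jointly contributes a square-root term. We give an algorithm whose regret is at most a constant times the sum of these terms, with the maximum over $\q$ inside the expectation. We prove a matching lower bound for every value of the parameters. Finally, we show that for long horizons the optimal coefficient of $\log T$ is $\frac{1}{8\lambda}\sum_k 1/\eps_k$ within a factor of $1-1/K$, where $\eps_k$ is the probability that a mini-batch contains concept $k$.

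Section~\ref{sec:related} discusses earlier results. Section~\ref{sec:method} presents the rate and the algorithms, Section~\ref{sec:compare} compares the guarantees, and Section~\ref{sec:conclude} lists the remaining questions.

\section{Related Work}\label{sec:related}
\noindent\textbf{Robust Optimization:} The penalized objective and its $\mathcal{O}(\log(T)/T)$ rate appear in~\cite{Q19}, where every domain is sampled at every iteration and a shifted learning rate reduces the logarithm. \cite{QHL} moves to pooled mini-batches. Stochastic methods for the unpenalized problem are studied in~\cite{Sagawa,Zhang}, and \cite{Zhang} treats unequal sample budgets through a weighted objective. We keep the objective and the sampling scheme of~\cite{QHL} and change only the update of $\q$.

\noindent\textbf{Online Learning with Curvature:} Logarithmic regret for strongly convex losses is due to~\cite{HAK}, its optimality to~\cite{ABRT}, and the interpolation with $\sqrt{T}$ regret to~\cite{BHR}. Recently, \cite{CPT} proved matching bounds for prescribed curvature sequences, up to dimension-dependent factors, and \cite{OGD} computed the minimax regret of projected gradient descent under a Euclidean gradient bound. The closest precedent for the shape of our rate is~\cite{GY}, which finds a transition from square-root to logarithmic regret for regression on $\ell_1$-balls. That work has full information and one scale for all coordinates. Its algorithm in the intermediate regime is inefficient, and its lower bound matches up to logarithmic factors. A related transition is shown for stochastic bandits with a KL penalty in~\cite{Ji}.

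\noindent\textbf{Partial Feedback and Multiple Scales:} Importance weighting for randomly missing losses is standard~\cite{CLS,EFHC}. Entropies with one learning rate per expert are used in~\cite{BDHN,CLW}, and our regularizer combines that idea with the classical Bose--Einstein entropy. We also borrow the auxiliary sequence of~\cite{NJLS}, the use of the van Trees inequality for regret lower bounds~\cite{GGHS}, and the prior with one spike per block from sparse estimation~\cite{Johnstone}. Our contribution is the rate for arbitrary concept sizes, together with a regularizer and lower-bound constructions that lose no logarithmic factor.

\section{Optimal Concept-Level Robustness}
\label{sec:method}
\subsection{Problem Formulation}
There are $K\ge2$ concepts, and concept $k$ contains $N_k\ge 1$ of the $N$ examples. Let $p_k=N_k/N$ and order the concepts so that $p_1\le\dots\le p_K$. Let $\ell_{t,k}$ be the average loss of $\theta_t$ on the (possibly augmented) examples of concept $k$. Up to a term that does not involve $\q$, the objective is
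\[\LL(\q,\theta_t)=\langle \q,\el_t\rangle-\frac{\lambda}{2}\|\q-\q_0\|^2,\qquad \q\in\Delta .\]
Here $\Delta$ is the probability simplex, $\q_0\in\Delta$, $\lambda>0$, and $\|\cdot\|$ is the Euclidean norm. Unless stated otherwise, the loss of every example lies in $[0,1]$.

At iteration $t$, an \emph{update rule} chooses $\q_t$, possibly at random, from the earlier mini-batches and the losses observed on them. The model $\theta_t$ may depend on the past in any way. Then $m$ examples are drawn uniformly with replacement and their losses are observed. Concept $k$ is present in the mini-batch with probability
\[\eps_k=1-(1-p_k)^m .\]
Let $o_{t,k}$ be the indicator of this event. Let $\bar\ell_{t,k}$ be the average loss of the sampled examples of concept $k$, or $0$ if there are none. The first and second moments of the number of these examples give
\begin{equation}\label{eq:eps}
\max\Big\{1,\frac{1}{mp_k}\Big\}\le\frac{1}{\eps_k}\le 1-\frac1m+\frac{1}{mp_k}.
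\end{equation}

We measure convergence by
\[\Reg_T=\max_{\q\in\Delta}\sum_{t=1}^T\big(\LL(\q,\theta_t)-\LL(\q_t,\theta_t)\big).\]
Its expectation is at least the left side of Eqn.~\ref{eq:old}, with equality when the losses are fixed in advance. Dividing by $T$ gives the convergence rate. The \emph{minimax regret} $\MM_T$ is the infimum over update rules of the supremum of $E[\Reg_T]$ over loss sequences fixed in advance.

\subsection{Minimax Rate}
The rate depends on the noise level of each concept and on the mass that the penalty allows to move. Define
\[v_k=\min\Big\{T,\frac{1}{\eps_k}\Big\},\qquad \sigma_k=\sqrt{\frac{v_k}{T}},\qquad S=\sum_k\min\Big\{q_{0,k},\frac1\lambda\Big\},\qquad \Lambda=\lambda S .\]
Thus $v_k\ge1$ and $1\ge\sigma_1\ge\dots\ge\sigma_K$. After $T$ iterations, the mean loss of concept $k$ is known to an accuracy of about $\sigma_k$, which corresponds to a weight of $\sigma_k/\lambda$. We express this weight as a fraction of $S$ and accumulate it, starting from the rarest concept.

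\begin{definition}\label{def:rate}
Let $a_k=\min\{1,\sigma_k/\Lambda\}$, $n_k=\sum_{i\le k}a_i$, $I=\{k:n_k<1\}$ and $J=\{k:n_k\ge1\}$. Let
\[\tau=\max_{k\in J}\min\Big\{1,\sigma_k\sqrt{\log(en_k)}\Big\},\]
with $\tau=0$ if $J$ is empty. The rate is
\[R_T=\frac1\lambda\sum_{k\in I}v_k\log\frac{e}{\max\{n_k,\sigma_k\}}\;+\;TS\tau .\]
\end{definition}

The next two theorems show that $R_T$ is the minimax regret up to universal constants. All theorems are proved in the appendix.

\begin{thm}\label{thm:upper}
For all $K,\p,m,\lambda,\q_0,T$ and every adaptively chosen sequence of models, Alg.~\ref{alg:1} satisfies
\[E[\Reg_{T'}]\le 180\,R_T\qquad\text{for every }T'\le T .\]
\end{thm}

\begin{thm}\label{thm:lower}
There is a universal constant $c_0>0$ such that, for all $K,\p,m,\lambda,\q_0,T$,
\[\MM_T\ge c_0R_T .\]
\end{thm}

We have not optimized the constants. Theorem~\ref{thm:lower} limits every guarantee that, like Eqn.~\ref{eq:old}, holds for arbitrary model sequences. It does not assert that a particular optimizer for $\theta$ produces the hard sequences.

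\subsection{Efficient Optimization}
If $\tau=1$, keeping $\q_t=\q_0$ is already optimal up to a constant. Suppose that $\tau<1$. We work on the set
\[\Q=\{\q\in\Delta:\|\q-\q_0\|_\infty\le1/\lambda\},\]
which contains the best distribution in hindsight. Its points satisfy $q_k\ge b_k:=\max\{q_{0,k}-1/\lambda,0\}$. Set
\[\tau_k=\begin{cases}\sigma_k&k\in I\\ \tau&k\in J\end{cases},\qquad w_k=\min\Big\{S,\frac{\tau_k}{\lambda}\Big\},\qquad \gamma_k=\frac{24v_k}{\tau_k},\]
and define the regularizer
\begin{equation}\label{eq:reg}
\Psi(\q)=\sum_k\psi_k(q_k-b_k),\qquad \psi_k(x)=-\gamma_k\int_0^x\log\Big(1+\frac{w_k}{y}\Big)dy .
\end{equation}
Its curvature is $\psi_k''(x)=\gamma_kw_k/(x(x+w_k))$. Below $w_k$, it behaves like the negative entropy and limits the noise from the many concepts with small weights. Above $w_k$, it behaves like a logarithmic barrier, so giving a concept a large weight has only a logarithmic cost.

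We estimate the gradient by
\begin{equation}\label{eq:grad}
\g_t=\hat\el_t-\lambda(\q_t-\q_0),\qquad \hat\ell_{t,k}=v_k\,o_{t,k}\,\bar\ell_{t,k},
\end{equation}
and follow the regularized leader:
\begin{equation}\label{eq:update}
\q_{t+1}=\arg\max_{\q\in\Q}\ \sum_{s=1}^t\Big(\langle\g_s,\q-\q_s\rangle-\frac\lambda4\|\q-\q_s\|^2\Big)-\Psi(\q).
\end{equation}
The update uses half of the curvature of $\LL$. The other half pays for moving the maximum inside the expectation. Only the vector $\sum_{s\le t}(\g_s+\frac\lambda2\q_s)$ has to be stored. The problem is separable apart from the constraint $\sum_kq_k=1$. It can be solved by bisection on one multiplier, where each step solves $K$ monotone scalar equations.

\begin{algorithm}[h]
\caption{Minimax Update of the Concept Distribution}
\begin{algorithmic}[1]
\STATE {\bf Input:} Data set, iterations $T$, mini-batch size $m$, $\lambda$, $\q_0$
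\STATE Compute $I$, $J$ and $\tau$ from Definition~\ref{def:rate}
\STATE Set $\q_1=\q_0$ if $\tau=1$, and $\q_1=\arg\min_{\Q}\Psi$ otherwise
\FOR{$t=1,\dots,T$}
\STATE Draw $m$ examples and evaluate their losses at $\theta_t$
\STATE Obtain $\theta_{t+1}$ by any method, e.g., the weighted gradient step of~\cite{QHL}
\STATE Set $\q_{t+1}=\q_0$ if $\tau=1$, and use Eqns.~\ref{eq:grad} and~\ref{eq:update} otherwise
\ENDFOR
\end{algorithmic}\label{alg:1}
\end{algorithm}

The horizon does not have to be known.

\begin{prop}
There is a schedule for restarting Alg.~\ref{alg:1} such that $E[\Reg_T]\le720R_T$ for all $T$.
\end{prop}
\begin{proof}
Since $R_T>0$ and $R_T\to\infty$, the minimum $R_{\min}=\min_TR_T$ is positive and $T_i=\max\{T:R_T\le2^iR_{\min}\}$ is finite. In phase $i=0,1,\dots$, run Alg.~\ref{alg:1} with horizon $T_i$. If iteration $T$ lies in phase $i$, then $R_T\ge2^{i-1}R_{\min}$, because either $i=0$ or $T>T_{i-1}$. The regret is at most the sum of the regrets of the phases. Hence $E[\Reg_T]\le180\cdot2^{i+1}R_{\min}\le720R_T$.
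\end{proof}

When $T$ grows with the other parameters fixed, a projection with a centered estimate gives a nearly exact constant. We allow a separate loss range for each concept, so that the result also applies under the assumption of Eqn.~\ref{eq:old}. Let $\mathcal{P}_\Delta$ denote the Euclidean projection onto $\Delta$.

\begin{thm}\label{thm:const}
Suppose that the losses of concept $k$ lie in $[0,B_k]$. Let $c_{t,k}=o_{t,k}(\bar\ell_{t,k}-B_k/2)/\eps_k$ and
\[\q_t=\mathcal{P}_\Delta\Big(\q_0+\frac{\mathbf{B}}{2\lambda}+\frac{1}{\lambda t}\sum_{s<t}\cc_s\Big).\]
For every adaptively chosen sequence of models,
\begin{equation}\label{eq:const}
\max_{\q\in\Delta}\sum_{t=1}^TE[\LL(\q,\theta_t)-\LL(\q_t,\theta_t)]\le\frac{\log T+1}{8\lambda}\sum_k\frac{B_k^2}{\eps_k}.
\end{equation}
For losses in $[0,1]$ and $V=\sum_k1/\eps_k$,
\[\Big(1-\frac1K\Big)\frac{V}{8\lambda}\le\liminf_{T\to\infty}\frac{\MM_T}{\log T}\le\limsup_{T\to\infty}\frac{\MM_T}{\log T}\le\frac{V}{8\lambda}.\]
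If $m=1$, the limit exists and equals the left side.
\end{thm}

\section{Comparison of Guarantees}
\label{sec:compare}
This section evaluates the bounds in three settings. We report no training experiments.

\subsection{The Original Assumption}
The gradient in~\cite{QHL} gives each sampled loss of concept $k$ the weight $1/(mp_k)$. Suppose that its norm is at most $\mu$ for every admissible model and every mini-batch. A mini-batch may consist of $m$ copies of one example of concept $k$, with loss $\ell\ge0$. The $k$-th coordinate of the gradient is then $\ell/p_k-\lambda(q_k-q_{0,k})$. Hence we can take $B_k=p_k(\mu+\lambda)$. By Eqn.~\ref{eq:eps}, the bound in Eqn.~\ref{eq:const} is at most
\[\frac{\mu^2}{2\lambda}(\log T+1)\cdot\frac{(1+\lambda/\mu)^2}{4}\Big(\frac1m+\Big(1-\frac1m\Big)\|\p\|^2\Big).\]
The condition for Eqn.~\ref{eq:old} implies $\lambda<\mu$, so the coefficient of $\log T$ is always smaller. For balanced concepts, the gain is of order $\min\{m,K\}$.

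The ImageNet configuration of~\cite{QHL} has $K=11$ and $m=256$, and its learning-rate parameters correspond to $\mu/\lambda\approx170$. Taking $p_k$ proportional to the reported numbers of classes gives $\|\p\|^2\approx0.099$. The coefficient then decreases by a factor of more than $38$.

\subsection{Balanced Concepts}
Let $p_k=q_{0,k}=1/K$ and $\lambda\le K$, so that $S=1$. Let $v=1/\eps_1\asymp1+K/m$, $T\ge v$ and $\sigma=\sqrt{v/T}$, where $\asymp$ denotes equality up to universal constants. Substituting $n_k=k\min\{1,\sigma/\lambda\}$ in Definition~\ref{def:rate} gives
\[\MM_T\asymp\begin{cases}
\min\{T,\sqrt{vT\log(eK)}\}&\lambda\le\sigma,\\[2pt]
\min\{T,\sqrt{vT\log(eK\sigma/\lambda)}\}&\sigma<\lambda\le K\sigma,\\[2pt]
\frac{Kv}{\lambda}\log\frac{e\lambda}{K\sigma}&K\sigma<\lambda .
\end{cases}\]
The logarithmic regime therefore begins only after about $K^2(1+K/m)/\lambda^2$ iterations, whichever update rule is used.

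\subsection{Imbalanced Concepts}
The standard analyses can be strengthened by using second moments in place of $\mu^2$. Gradient ascent then has a guarantee of order $\min\{V/\lambda,\sqrt{VT}\}$. Multiplicative weights, including the multi-scale versions, have a worst-case guarantee of order $\sqrt{T/\eps_1}$. Both expressions omit logarithmic factors.

Both can be polynomially larger than $R_T$. Let $m=T=K$, $\lambda=1$ and $p_1=K^{-3/2}$, and let the other concepts have equal sizes. Then $v_1\asymp\sqrt K$ and $v_k\asymp1$ for $k\ge2$. The two guarantees above have orders $K$ and $K^{3/4}$. The set $I$ contains the rare concept and about $\sqrt K$ others, and $\tau\asymp\sqrt{\log(K)/K}$. Hence $R_T\asymp\sqrt K\log K$. The gain comes from using the curvature for the rare concept and the simplex constraint for the frequent ones in the same update.

\section{Conclusion}
\label{sec:conclude}
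We have determined, up to universal constants, how fast the adversarial distribution over concepts can be learned from pooled mini-batches. The optimal rate is attained without changing the sampling scheme. Two questions remain. One is the exact coefficient of $\log T$ for $m>1$, where our bounds differ by a factor of $1-1/K$. The other is the optimal joint rate for $\q$ and $\theta$ when the model follows a specified optimizer.

\appendix

\section{Proof of Theorem~1}
Throughout the appendix, write $\rho_k=\max\{n_k,\sigma_k\}$ and $R_I=\frac1\lambda\sum_{k\in I}v_k\log(e/\rho_k)$, so that $R_T=R_I+TS\tau$. For $k\in I$ we have $\rho_k\le1$ and $a_k=\sigma_k/\Lambda<1$. Therefore
\begin{equation}\label{eq:I}
TS\sum_{k\in I}\sigma_ka_k=\frac1\lambda\sum_{k\in I}v_k\le R_I .
\end{equation}
Let $E_t$ denote expectation conditional on everything that precedes the $t$-th mini-batch, including $\theta_t$ and $\q_t$.

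The maximizer in $\Reg_T$ has coordinates $q_k^*=\max\{0,q_{0,k}+(\frac1T\sum_t\ell_{t,k}-\nu)/\lambda\}$, where $\nu$ makes their sum $1$. The sum is at least $1$ at $\nu=0$ and at most $1$ at $\nu=1$. So we can take $\nu\in[0,1]$, and $\q^*\in\Q$. The same holds for each $T'\le T$. For every $\q\in\Q$, the numbers $x_k=q_k-b_k$ satisfy
\begin{equation}\label{eq:x}
\sum_kx_k=S,\qquad 0\le x_k\le\min\{S,2/\lambda\}.
\end{equation}
If $\tau=1$, the regret of $\q_0$ in one iteration is at most $\langle\q^*-\q_0,\el_t\rangle\le\langle\q^*-\bb,\el_t\rangle\le S$, and the theorem follows.

Now assume $\tau<1$. Then $\sigma_k\le\tau_k\le1$ for all $k$, and $\tau^2\ge\sigma_k^2\log(en_k)$ for $k\in J$. Moreover, $w_k=\sigma_k/\lambda$ for $k\in I$, and $w_k\le Sa_k\tau/\sigma_k$ for $k\in J$.

\begin{lemma}\label{lem:range}
For all $\q\in\Q$, we have $0\le-\Psi(\q)\le75R_I+56TS\tau$.
\end{lemma}
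\begin{proof}
Nonnegativity is clear from Eqn.~\ref{eq:reg}. For $k\in I$,
\[-\psi_k(x_k)=\gamma_k\Big(x_k\log\big(1+\tfrac{w_k}{x_k}\big)+w_k\log\big(1+\tfrac{x_k}{w_k}\big)\Big)\le\frac{24v_k}{\lambda}\Big(1+\log\big(1+\tfrac{x_k}{w_k}\big)\Big).\]
By Eqn.~\ref{eq:x}, $1+x_k/w_k\le3/\sigma_k$. Since $n_k<1$, also $1+x_k/w_k\le(1+n_kx_k/w_k)/n_k$. Together these give
\[\log(1+x_k/w_k)\le\log(3/\rho_k)+n_kx_k/w_k .\]
The $\sigma_k$ are nonincreasing, so $\sigma_kn_k\le\sum_{i\in I}\sigma_ia_i$. By Eqns.~\ref{eq:I} and~\ref{eq:x},
\[\sum_{k\in I}\frac{v_k}{\lambda}\frac{n_kx_k}{w_k}=T\sum_{k\in I}\sigma_kn_kx_k\le R_I .\]
Hence $I$ contributes at most $24(2+\log3)R_I\le75R_I$.

For any $\nu,w>0$,
\[\int_0^x\log\big(1+\tfrac wy\big)dy\le\nu x+\int_0^\infty\Big(\log\big(1+\tfrac wy\big)-\nu\Big)_+dy=\nu x+\int_\nu^\infty\frac{w\,ds}{e^s-1}\le\nu x+\frac{w}{e^\nu-1}.\]
For $k\in J$, take $\nu=2\tau^2/\sigma_k^2$. Then $e^\nu-1\ge e^2n_k^2-1\ge6n_k^2$, $\gamma_k\nu=48T\tau$, and $\gamma_kw_k\le24TS\sigma_ka_k\le24TS\tau a_k$. So
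\[-\psi_k(x_k)\le48T\tau x_k+4TS\tau\,a_k/n_k^2 .\]
The first term of $\sum_{k\in J}a_k/n_k^2$ is at most $1$, and the others sum to at most $\int_1^\infty n^{-2}dn=1$. Hence $J$ contributes at most $56TS\tau$.
\end{proof}

\begin{lemma}\label{lem:sum}
For any $\z_1,\dots,\z_T\in\Q$ with $x_{t,k}=z_{t,k}-b_k>0$,
\[\sum_{t=1}^T\sum_k\frac{8v_k}{2\lambda t+\psi_k''(x_{t,k})}\le14R_I+2TS\tau .\]
\end{lemma}
\begin{proof}
Denote the summand by $s_{t,k}$ and write $x=x_{t,k}$. If $x\le w_k$, then $\psi_k''(x)\ge\gamma_k/(2x)$, so $s_{t,k}\le\tau_kx$. If $x>w_k$, then $w_k<S$, so $w_k=\tau_k/\lambda$ and $\psi_k''(x)\ge12v_k/(\lambda x^2)$. The denominator is then at least $2\sqrt{24tv_k}/x$, which gives $s_{t,k}\le x\sqrt{v_k/t}$. In both cases,
\begin{equation}\label{eq:s}
s_{t,k}\le\min\Big\{\frac{4v_k}{\lambda t},\ \tau_kx_{t,k}\sqrt{T/t}\Big\}.
\end{equation}
By the second bound and Eqn.~\ref{eq:x}, $J$ contributes at most $S\tau\sum_t\sqrt{T/t}\le2TS\tau$. For $k\in I$, each $t$ lies in at least one of three ranges.

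(i) $t>T\rho_k^2$. The sum of $1/t$ over this range is at most $1+2\log(1/\rho_k)$. By the first bound in Eqn.~\ref{eq:s}, these terms total at most $8R_I$.

(ii) $t\le T\sigma_k^2$. By the second bound and $x_{t,k}\le2/\lambda$, these terms sum to at most $4v_k/\lambda$ for each $k$. Their total is at most $4R_I$.

(iii) $t\le Tn_k^2$. Put $n_0=0$. Let $\omega(s)=\sigma_k\sqrt{T/s}$ for $s\in(Tn_{k-1}^2,Tn_k^2]$ and $k\in I$, and let $\omega(s)=0$ beyond these intervals. Since the $\sigma_k$ are nonincreasing, the terms of iteration $t$ in this range sum to at most $S\omega(t)$. The function $\omega$ is nonincreasing, so the total is at most
\[S\int_0^\infty\omega(s)\,ds=2TS\sum_{k\in I}\sigma_k(n_k-n_{k-1})\le2R_I\]
by Eqn.~\ref{eq:I}.
\end{proof}

\begin{lemma}\label{lem:ftrl}
Let $\g_t$ be any random vectors, determined by the end of iteration $t$, with $|g_{t,k}|\le2v_k$ and $E_t[g_{t,k}^2]\le4v_k$. Define recursively
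\[\z_t=\arg\max_{\Q}\Phi_{t-1},\qquad \phi_t(\uu)=\langle\g_t,\uu-\z_t\rangle-\frac\lambda4\|\uu-\z_t\|^2,\qquad \Phi_t=-\Psi+\sum_{s\le t}\phi_s .\]
Then $E[\max_{\uu\in\Q}\sum_{t\le T'}\phi_t(\uu)]\le89R_T$ for every $T'\le T$.
\end{lemma}
\begin{proof}
Moving $\q_0$ slightly toward the uniform distribution gives a point of $\Q$ that exceeds $\bb$ in every coordinate. Since $\psi_k'(0+)=-\infty$, it follows that $x_{t,k}=z_{t,k}-b_k>0$.

Let $D_k(y,x)=\psi_k(y)-\psi_k(x)-\psi_k'(x)(y-x)$. The first-order optimality of $\z_t$ gives, for $\uu\in\Q$ and $y_k=u_k-b_k$,
\[\Phi_t(\uu)-\Phi_{t-1}(\z_t)\le\sum_k\Big(g_{t,k}(y_k-x_{t,k})-D_k(y_k,x_{t,k})-\frac{\lambda t}{4}(y_k-x_{t,k})^2\Big).\]
Fix $k$ and write $x=x_{t,k}$. On $(0,2x]$ we have $\psi_k''\ge\psi_k''(x)/4$. By Eqn.~\ref{eq:x}, $1+x/w_k\le3/\tau_k$, so
\[\psi_k'(2x)-\psi_k'(x)\ge\frac{x\psi_k''(x)}{4}=\frac{\gamma_k}{4(1+x/w_k)}\ge2v_k\ge g_{t,k}.\]
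The $k$-th summand is concave in $y_k$ and has a nonpositive derivative at $2x$. Its maximum over $y_k\ge0$ is therefore attained in $[0,2x]$. On this interval, $D_k(y_k,x)\ge\psi_k''(x)(y_k-x)^2/8$. Maximizing the resulting quadratic gives
\[\max_\Q\Phi_t-\max_\Q\Phi_{t-1}\le\sum_k\frac{2g_{t,k}^2}{2\lambda t+\psi_k''(x_{t,k})}.\]
Since $\Psi\le0$, we have $\sum_{t\le T'}\phi_t(\uu)\le\max_\Q\Phi_{T'}$. Sum over $t$ and take expectations, noting that $\z_t$ is determined before the $t$-th mini-batch. Lemmas~\ref{lem:range} and~\ref{lem:sum} give the bound $89R_I+58TS\tau\le89R_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given the concept labels of a mini-batch, its examples are uniform within their concepts. Hence $\el_t':=E_t[\hat\el_t]$ has coordinates $v_k\eps_k\ell_{t,k}$. Also, $0\le\hat\ell_{t,k}\le v_k$ and $E_t[\hat\ell_{t,k}^2]\le v_k^2\eps_k\le v_k$. Let $\bm\xi_t=\el_t'-\hat\el_t$. For $\uu\in\Q$, expanding the quadratic gives
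\[\LL(\uu,\theta_t)-\LL(\q_t,\theta_t)=\Big(\langle\g_t,\uu-\q_t\rangle-\frac\lambda4\|\uu-\q_t\|^2\Big)+h_t(\uu)+\langle\el_t-\el_t',\uu-\q_t\rangle,\]
where $h_t(\uu)=\langle\bm\xi_t,\uu-\q_t\rangle-\frac\lambda4\|\uu-\q_t\|^2$. We sum each of the three terms over $t\le T'$ and bound its expected maximum over $\Q$.

Since $\lambda|q_{t,k}-q_{0,k}|\le1\le v_k$, the vectors $\g_t$ satisfy the assumptions of Lemma~\ref{lem:ftrl}, and its iterates are the $\q_t$. The first term contributes at most $89R_T$.

For the second term, we use an auxiliary sequence as in~\cite{NJLS}. Run the recursion of Lemma~\ref{lem:ftrl} with the vectors $\g_t'=\nabla h_t(\z_t)=\bm\xi_t-\frac\lambda2(\z_t-\q_t)$. They satisfy its assumptions, because $|\xi_{t,k}|\le v_k$, $E_t[\xi_{t,k}^2]\le v_k$ and $\frac\lambda2|z_{t,k}-q_{t,k}|\le1$. We have
\[h_t(\uu)=h_t(\z_t)+\langle\g_t',\uu-\z_t\rangle-\frac\lambda4\|\uu-\z_t\|^2,\qquad E_t[h_t(\z_t)]\le0 .\]
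So the second term also contributes at most $89R_T$.

Finally, $\ell_{t,k}-\ell'_{t,k}$ lies in $[0,1]$ and vanishes unless $v_k=T$. Such a concept has $\sigma_k=1>\tau$, so it belongs to $I$. It contributes at most $2T/\lambda=2v_k/\lambda$. By Eqn.~\ref{eq:I}, the third term contributes at most $2R_T$. The total is $180R_T$.
\end{proof}

\section{Proof of Theorem~2}
We use random loss sequences. Draw $\rr\in[0,1]^K$ from a prior. Given $\rr$, draw all $\ell_{t,k}\sim\mathrm{Bernoulli}(r_k)$ independently, and let every example of concept $k$ have loss $\ell_{t,k}$ at iteration $t$. Let $f_\rr(\q)=\langle\rr,\q\rangle-\frac\lambda2\|\q-\q_0\|^2$. Given $\rr$, the vectors $\q_t$ and $\el_t$ are independent. Comparing with the maximizer of $f_\rr$ shows that
\begin{equation}\label{eq:bayes}
\MM_T\ge\inf_{\text{rules}}\sum_{t=1}^TE\big[\max_\Delta f_\rr-f_\rr(\q_t)\big].
\end{equation}
Let $\mathcal D_t$ be the data available before iteration $t$, including the random seed of the rule. We use three standard facts.

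\emph{Divergence.} Suppose that $\rr$ and $\rr'$ differ only in coordinate $k$, and $r_k'\in[1/4,3/4]$. That coordinate is observed at most $T\eps_k\le\sigma_k^{-2}$ times in expectation. By the chain rule, the corresponding laws of $\mathcal D_t$ satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_\rr\|P_{\rr'})\le\frac{(r_k-r_k')^2}{\sigma_k^2\,r_k'(1-r_k')}\le\frac{16(r_k-r_k')^2}{3\sigma_k^2}.
\end{equation}

\emph{The van Trees inequality}~\cite{GL}. Let $\zeta$ have density $d^{-1}\cos^2(\pi\zeta/(2d))$ on $[-d,d]$. Suppose that we see $n$ conditionally independent $\mathrm{Bernoulli}(r+\zeta)$ variables, each with Fisher information at most $F$. Then every estimator of $\zeta$ has mean squared error at least $1/(\pi^2/d^2+nF)$.

\emph{Fano's inequality for lists.} Let $U$ be uniform on $L>8$ values. A list of at most $8$ values computed from $\mathcal D$ contains $U$ with probability at most $(\mathrm{I}(U;\mathcal D)+\log2)/\log(L/8)$, where $\mathrm{I}$ is mutual information. This follows from data processing, since the event has probability at most $8/L$ under the product of the marginals.

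\begin{lemma}\label{lem:vt}
Let $0<\kappa\le1/12$ and $F=4/(1-36\kappa^2)$. If $0\le d_k\le\kappa$ and $\sum_kd_k\le\kappa\Lambda$, then
\[\MM_T\ge\frac{1-1/K}{2\lambda F}\sum_kv_k\log\Big(1+\frac{Fd_k^2}{\pi^2\sigma_k^2}\Big).\]
\end{lemma}
\begin{proof}
Let $\bar d=\frac1K\sum_kd_k$ and $\eta=\frac2\Lambda\sum_kd_k\le2\kappa$. Define
\[\bar q_k=q_{0,k}+\frac{d_k+\bar d}{\lambda}-\eta\min\Big\{q_{0,k},\frac1\lambda\Big\}.\]
Then $\sum_k\bar q_k=1$, $\bar q_k\ge(d_k+\bar d)/\lambda$ and $\lambda|\bar q_k-q_{0,k}|\le2\kappa$. Draw independent $\zeta_k$ from the above density on $[-d_k,d_k]$, with $\zeta_k=0$ if $d_k=0$. Set
\[r_k=\tfrac12+\lambda(\bar q_k-q_{0,k})+\zeta_k .\]
Since $|r_k-1/2|\le3\kappa$, the Fisher information $1/(r_k(1-r_k))$ is at most $F$.

Let $\Pi$ be the orthogonal projection onto the vectors with zero sum. The point $\q^*=\bar\q+\Pi\bm\zeta/\lambda$ lies in $\Delta$, because $|(\Pi\bm\zeta)_k|\le d_k+\bar d$. On $\Delta$, we have $f_\rr(\q^*)-f_\rr(\q)=\frac\lambda2\|\q-\q^*\|^2$.

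The sampled indices are independent of $\rr$, and the likelihood of the observed losses factors over concepts. So the $\zeta_k$ remain independent given $\mathcal D_t$. The diagonal entries of $\Pi$ equal $1-1/K$, and therefore
\[E\|\q_t-\q^*\|^2\ge\frac{1-1/K}{\lambda^2}\sum_kE[\mathrm{Var}(\zeta_k\mid\mathcal D_t)].\]
For $d_k>0$, apply the van Trees inequality given the sampled indices, and then Jensen's inequality. As $\eps_k\le1/v_k$,
\[\sum_{t=1}^TE[\mathrm{Var}(\zeta_k\mid\mathcal D_t)]\ge\sum_{t=1}^T\frac{1}{\pi^2/d_k^2+F(t-1)/v_k}\ge\frac{v_k}{F}\log\Big(1+\frac{FTd_k^2}{\pi^2v_k}\Big).\]
The claim follows from Eqn.~\ref{eq:bayes}.
\end{proof}

Below, $\gtrsim$ hides only a positive universal constant.

\begin{lemma}\label{lem:first}
If $J$ is nonempty and $j_0=\min J$, then $\MM_T\gtrsim TS\sigma_{j_0}$.
\end{lemma}
\begin{proof}
Suppose first that $\sigma_1\le64\Lambda$. Let $d_k=\Lambda a_k/24$ for $k\le j_0$, and $d_k=0$ otherwise. Since $d_k\le\sigma_k/24$ and $1\le n_{j_0}<2$, Lemma~\ref{lem:vt} applies with $\kappa=1/12$. Using $\log(1+y)\ge y/2$ on $[0,1]$,
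\[\MM_T\gtrsim\frac T\lambda\sum_kd_k^2=\frac{TS}{576}\sum_{k\le j_0}a_k\min\{\Lambda,\sigma_k\}\ge\frac{TS\sigma_{j_0}}{576\cdot64}.\]

Suppose now that $\sigma_1>64\Lambda$. Then $\Lambda=\sum_k\min\{\lambda q_{0,k},1\}<1$, which forces $S=1$ and $\Lambda=\lambda$. Let $\delta=\sigma_1/8$. Take $r_1=1/2\pm\delta$ with a uniform sign, and $r_k=1/2$ for $k\ge2$. The penalty lies in $[0,\lambda]$. Comparing with the first or the second vertex of $\Delta$, the gap in Eqn.~\ref{eq:bayes} is at least $\delta(1-q_{t,1})-\lambda$ for the sign $+$, and at least $\delta q_{t,1}-\lambda$ for the sign $-$.

By Eqn.~\ref{eq:kl}, the two laws of $\mathcal D_t$ have divergence at most $1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$. The expected gap at each iteration is therefore at least $\delta/4-\lambda\ge\sigma_1/64\ge S\sigma_{j_0}/64$.
\end{proof}

\begin{lemma}\label{lem:blocks}
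If the maximum defining $\tau$ is attained at an index $j$ with $n_j>10^9$, then $\MM_T\ge TS\tau/256$.
\end{lemma}
\begin{proof}
\emph{The prior.} Write $n=n_j$ and $A=\max\{1,\Lambda/\tau\}$. Define
\[y_k=\min\Big\{q_{0,k},\frac1{4\lambda}\Big\},\qquad M=\sum_ky_k\in[S/4,S],\qquad \bar\q=\q_0-\mathbf y .\]
Call $k$ heavy if $q_{0,k}>1/(4\lambda)$, and light otherwise. Light concepts have $\bar q_k=0$. The number $H$ of heavy concepts satisfies $H\le4\lambda M\le4A$.

Every $k\in J$ has $\sigma_k\le\tau$, and hence $a_k\le1/A$. Since $\sum_{k\in I}a_k<1$, this gives $j\ge(n-1)A$. So at least $(n-5)A$ of the first $j$ concepts are light. Set
\[\delta=\frac\tau{16},\qquad G=\Big\lfloor\frac{2\lambda M}{\delta}\Big\rfloor+1\le33A,\qquad L=\Big\lfloor\frac{n-5}{33}\Big\rfloor\ge\frac n{34}.\]
We can form $G$ disjoint blocks, each containing $L$ light concepts with index at most $j$. Choose one concept $W_g$ from each block $g$, uniformly and independently. Let $W$ be the set of chosen concepts and let
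\[\rr=\tfrac12\one-\lambda\mathbf y+\delta\one_W .\]
On $\Delta$, the function $f_\rr$ differs by a constant from
\[f(\q)=\delta\sum_{k\in W}q_k-\frac\lambda2\|\q-\bar\q\|^2 .\]
The point $\bar\q+(M/G)\one_W$ lies in $\Delta$, so
\begin{equation}\label{eq:comp}
\max_\Delta f\ge\delta M-\frac{\lambda M^2}{2G}\ge\frac34\delta M .
\end{equation}

\emph{The posterior.} Fix $t$. Let $\alpha_k=\Pr\{k\in W\mid\mathcal D_t\}$ and $\mathcal E=\{k:\alpha_k>1/8\}$. The set $\mathcal E$ contains at most $8$ concepts of each block. By independence, conditioning on the choices in the other blocks can only increase $\mathrm I(W_g;\mathcal D_t)$. The conditional information is at most the average divergence to the law in which no concept of block $g$ is raised by $\delta$. Since $\sigma_k\ge\sigma_j$ for $k\le j$, Eqn.~\ref{eq:kl} gives
\[\mathrm I(W_g;\mathcal D_t)\le\frac{16\delta^2}{3\sigma_j^2}\le\frac{\log(en)}{48}.\]
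By Fano's inequality and $n>10^9$,
\[\Pr\{W_g\in\mathcal E\}\le\frac{\log(en)/48+\log2}{\log(n/272)}\le\frac1{12}.\]
Summing over the blocks gives $E[\sum_{k\in\mathcal E}\alpha_k]\le G/12$.

\emph{The value of the rule.} Let $Z$ be the mass that $\q_t$ puts on light concepts. Suppose that $Z>2M$. Then $H\ge1$, since otherwise $M=1$. The heavy coordinates of $\q_t-\bar\q$ sum to $M-Z$. By the Cauchy--Schwarz inequality,
\[f(\q_t)\le\delta Z-\frac{\lambda(Z-M)^2}{2H}\le\delta Z-\frac{(Z-M)^2}{8M}\le\delta Z-\frac Z{16}\le0 .\]
Suppose instead that $Z\le2M$, and let $\Gamma=\min\{\delta^2/(2\lambda),2\delta M\}$. Keeping the penalty only on $W$,
\[E[f(\q_t)\mid\mathcal D_t]\le\sum_k\alpha_k\Big(\delta q_{t,k}-\frac\lambda2q_{t,k}^2\Big)\le\frac{\delta M}{4}+\Gamma\sum_{k\in\mathcal E}\alpha_k .\]
The last expression is nonnegative, so it bounds $E[f(\q_t)\mid\mathcal D_t]$ in both cases. Since $G\Gamma\le3\delta M$, we obtain $E[f(\q_t)]\le\delta M/2$. By Eqn.~\ref{eq:comp}, the expected gap at each iteration is at least $\delta M/4\ge S\tau/256$.
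\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to show that $\MM_T\gtrsim R_I$ and $\MM_T\gtrsim TS\tau$.

Let $d_k=\sigma_k/(24\max\{\sqrt{n_k},\sigma_k\})$ for $k\in I$, and $d_k=0$ otherwise. Then $d_k\le1/24$ and
\[\sum_kd_k\le\frac\Lambda{24}\sum_{k\in I}\frac{a_k}{\sqrt{n_k}}\le\frac\Lambda{24}\int_0^1\frac{dn}{\sqrt n}=\frac\Lambda{12}.\]
Moreover, $d_k^2/\sigma_k^2\ge1/(576\rho_k)$ for $k\in I$. For $0<c\le1\le y$, we have $\log(1+cy)\ge c\log(1+y)\ge\frac c2\log(ey)$. Lemma~\ref{lem:vt} with $\kappa=1/12$ therefore gives $\MM_T\gtrsim R_I$.

If $J$ is empty, then $\tau=0$. Otherwise, let $j$ attain the maximum defining $\tau$. If $n_j\le10^9$, then $\tau\le5\sigma_j\le5\sigma_{j_0}$, and Lemma~\ref{lem:first} gives $\MM_T\gtrsim TS\tau$. If $n_j>10^9$, Lemma~\ref{lem:blocks} gives the same conclusion.
\end{proof}

\section{Proof of Theorem~3}
\begin{proof}
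Let $\varphi(\q)=\frac12\langle\mathbf B,\q\rangle-\frac\lambda2\|\q-\q_0\|^2$ and
\[U_t=\max_{\q\in\Delta}\Big(t\varphi(\q)+\sum_{s\le t}\langle\cc_s,\q\rangle\Big),\qquad U_0=0 .\]
The point $\q_t$ maximizes the $\lambda t$-strongly concave function $t\varphi(\q)+\sum_{s<t}\langle\cc_s,\q\rangle$ on $\Delta$. The value of this function at $\q_t$ is at most $U_{t-1}+\varphi(\q_t)$. With $\Pi$ as in Lemma~\ref{lem:vt}, it follows that
\begin{align*}
U_t&\le U_{t-1}+\varphi(\q_t)+\langle\cc_t,\q_t\rangle+\max_{\q\in\Delta}\Big(\langle\Pi\cc_t,\q-\q_t\rangle-\frac{\lambda t}{2}\|\q-\q_t\|^2\Big)\\
&\le U_{t-1}+\varphi(\q_t)+\langle\cc_t,\q_t\rangle+\frac{\|\Pi\cc_t\|^2}{2\lambda t}.
\end{align*}
We have $E_t[\cc_t]=\el_t-\mathbf B/2$. Summing over $t$ and taking expectations gives, for each fixed $\q\in\Delta$,
\[\sum_{t=1}^TE[\LL(\q,\theta_t)-\LL(\q_t,\theta_t)]\le\sum_{t=1}^T\frac{E\|\Pi\cc_t\|^2}{2\lambda t}.\]
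Since $E\|\Pi\cc_t\|^2\le E\|\cc_t\|^2\le\sum_kB_k^2/(4\eps_k)$, Eqn.~\ref{eq:const} follows. For losses fixed in advance, its left side equals $E[\Reg_T]$. Taking $B_k=1$ proves the bound on the upper limit. If $m=1$, then $\cc_t$ has at most one nonzero coordinate, so $\|\Pi\cc_t\|^2=(1-1/K)\|\cc_t\|^2$. The bound then improves by this factor.

For the lower limit, fix $\kappa\in(0,1/12]$ and apply Lemma~\ref{lem:vt} with $d_k=\kappa\min\{1,\Lambda/K\}$, which does not depend on $T$. For $T\ge1/\eps_1$, we have $v_k=1/\eps_k$ and $\sigma_k^{-2}=T\eps_k$. Hence
\[\liminf_{T\to\infty}\frac{\MM_T}{\log T}\ge\Big(1-\frac1K\Big)\frac{(1-36\kappa^2)V}{8\lambda}.\]
Letting $\kappa\to0$ completes the proof.
\end{proof}

\end{document}
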